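\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Kalman smoothing in parallel: work, depth and stability bounds for block tridiagonal systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Running two filters toward each other halves the time of a Kalman smoother at no extra cost, but known smoothers with more parallelism do redundant work. We prove that redundancy is necessary. Our main setting is the block tridiagonal system of a model with $N$ time points and invertible transition matrices, with an arbitrary right hand side. Preprocessing the matrix is free, the work $W$ counts linear combinations of two state-size vectors, and $T$ is the depth.

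First, we show that every such algorithm satisfies $W+T\ge 3N-8$, in every state dimension. Up to an additive constant, this is sharp for depths between $N/2$ and $N$, and two-way elimination is the fastest algorithm of minimum work.

Second, if blockwise relative error growth must stay bounded as the transition matrices tend to zero, then $W+2T\ge 4N-4$. This is sharp from logarithmic depth upward. Under this requirement, the best speedup on a fixed even number $p$ of processors tends to $(p+2)/2$.

Third, we give an algorithm of logarithmic depth and work about $7N/2$, so the stability requirement has a provable cost.

Finally, we charge for the factorization as well. A general scalar tridiagonal system needs $9N-2T-12$ arithmetic operations at depth $T$, against $8N-7$ for the sequential Thomas algorithm.
\end{abstract}

\section{Introduction}

A Kalman smoother estimates the trajectory of a noisy linear system from a finished record of measurements. The classical Rauch-Tung-Striebel (RTS), Mayne (M) and Mayne-Fraser (MF) smoothers \cite{RTS,Mayne,FP} visit the time points one after another, and so leave most of a parallel computer idle. In this paper we ask how much extra computation is needed to remove that bottleneck.

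We work with the model
\begin{equation}\label{model}
\begin{array}{rcll}
x_1&=&x_0+w_1,\\
x_k&=&G_kx_{k-1}+w_k,&k=2,\dots,N,\\
z_k&=&H_kx_k+v_k,&k=1,\dots,N.
\end{array}
\end{equation}
The states lie in $\mathbb R^n$, $x_0$ is given, and $N\ge2$. The noises $w_k,v_k$ are independent centered Gaussian vectors with positive definite covariances $Q_k,R_k$.

\paragraph{Parallel smoothing algorithms}
Aravkin, Bell, Burke and Pillonetto \cite{ABBP} identified RTS, M and MF with three ways of eliminating a block tridiagonal system. They also proposed a fourth, which eliminates from both ends, solves in the middle, and substitutes outward. We call it \emph{two-way elimination}; in numerical linear algebra it is known as twisted factorization \cite{Babuska,Vorst}. It keeps two processors busy and adds no work.

The methods that go further all pay for it. They include cyclic reduction \cite{Hockney}, recursive doubling \cite{Stone}, partitioning \cite{Wang}, and recent parallel smoothers and solvers \cite{Sarkka,GT,Schwan}; see also the survey \cite{Heller}. For a scalar tridiagonal system, cyclic reduction takes about $17N$ operations where the Thomas algorithm takes $8N$. Gargir and Toledo \cite{GT} report overhead factors between $1.8$ and $2.6$ for parallel smoothers.

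\paragraph{Lower bounds}
The closest earlier lower bounds concern one-directional recurrences. Hyafil and Kung \cite{HK} proved that the last term of a first-order linear recurrence needs $3N-T/2$ operations at depth $T$. Snir \cite{Snir} proved the sharp inequality $W+T\ge2N-2$ for prefix computation. Both bounds lie below the corresponding sequential cost of a tridiagonal solve, so neither shows that a parallel smoother must be more expensive. We know of no earlier result that does.

We obtain such results for every state dimension, counting two-term combinations of $n$-vectors and assuming invertible $G_k$ and an arbitrary right hand side. For $n=1$ the count is the number of additions and subtractions applied to the data. The answer depends on numerical stability: there is one trade-off for all algorithms, and a more severe one for algorithms whose relative error growth stays bounded under weak coupling.

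Besides Snir's inequality and circuits, we borrow three ideas. Counting gates through the connectivity of pairs of inputs goes back at least to \cite{LV}. We use the transposition principle for linear circuits \cite{KKB}. That stability can force an algorithm to behave like a monotone one, and hence raise its cost, is an idea of Miller \cite{Miller}; see \cite{JS} for lower bounds over monotone and min-plus semirings.

\paragraph{Outline of the paper}
Section~\ref{sec:setup} defines the class of algorithms. Section~\ref{sec:alg} constructs a family of parallel smoothers, including one that does less work than cyclic reduction. Section~\ref{sec:general} proves the general trade-off, and Section~\ref{sec:stable} the trade-off for stable algorithms. Section~\ref{sec:factor} charges for matrix computations, for general scalar systems and for the covariance recursion. Section~\ref{sec:example} gives an example, and we close with the questions that remain open.

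\section{Kalman smoothing and block tridiagonal schemes}
\label{sec:setup}

The smoothed estimates $e_1,\dots,e_N$ for \eqref{model} solve a system $Ae=r$ with block rows
\begin{equation}\label{system}
c_ke_{k-1}+b_ke_k+a_ke_{k+1}=r_k,\qquad e_0=e_{N+1}=0,
\end{equation}
where (see \cite{ABBP})
\[
\begin{aligned}
c_k&=a_{k-1}^\top=-Q_k^{-1}G_k,\\
b_k&=Q_k^{-1}+G_{k+1}^\top Q_{k+1}^{-1}G_{k+1}+H_k^\top R_k^{-1}H_k .
\end{aligned}
\]
The middle term is absent from $b_N$. The right hand side is $r_k=H_k^\top R_k^{-1}z_k$, with $Q_1^{-1}x_0$ added to $r_1$.

We call a block tridiagonal matrix, symmetric or not, \emph{regular} if $a_1,\dots,a_{N-1}$ and $c_2,\dots,c_N$ are invertible, and so is every principal submatrix formed by consecutive blocks. Regularity is preserved by transposition. The smoothing matrix is positive definite, so it is regular whenever all $G_k$ are invertible. We write $\Sigma=A^{-1}$.

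The general lower bound rests on a description of where a solution can vanish.

\begin{lemma}\label{zeros}
Let $A$ be regular, $r\ne0$ and $e=\Sigma r$.
\begin{enumerate}
\item[(a)] If $r$ has only one nonzero block, then none of $e_1,\dots,e_N$ is zero.
\item[(b)] Suppose $r$ vanishes outside two blocks $j<j'$, and $Z=\{1\le k\le N:e_k=0\}$ has at least two elements. Then $Z=\{1,\dots,j\}$ or $Z=\{j',\dots,N\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $[i,l]\subset[0,N+1]$ be an interval with $r_k=0$ for $i<k<l$. If $e$ has two zeros in $[i,l]$, it vanishes between them, by invertibility of a principal submatrix. It then has two consecutive zeros, and \eqref{system} shows that it vanishes on all of $[i,l]$.

For (a), let $r_j\ne0$. The intervals $[0,j]$ and $[j,N+1]$ each contain a zero at one end. A second zero in either gives $e_j=0$, and then $e=0$, which is impossible.

For (b), the same reasoning shows that $e$ cannot vanish on $[j,j']$, so this interval contains at most one zero. Some element of $Z$ therefore lies outside it, say to the right. Then $e$ vanishes on $[j',N+1]$, and has no zero in $[j,j')$. A zero in $[1,j)$ would give $e_j=0$. Hence $Z=\{j',\dots,N\}$. The other case is symmetric.
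\end{proof}

A \emph{scheme} for $A$ is a directed acyclic graph with $N$ inputs, holding $r_1,\dots,r_N$, and $W$ gates. A gate has two incoming edges, from nodes holding vectors $u,u'\in\mathbb R^n$, and it holds
\[
Cu+C'u' .
\]
The $n\times n$ edge coefficients $C,C'$, and the graph itself, may depend on $A$ in any way. For each $k$ an output gate $o_k$ must hold $e_k$, whatever the value of $r$. We assume that every gate has a path to an output.

The \emph{work} of the scheme is $W$. The \emph{level} of a node is the number of edges in a longest path ending there, and the \emph{depth} $T$ is the largest level.

For example, RTS and M have $W=T=2N-2$. Two-way elimination has $W=2N-2$ and $T=N-1$ for even $N$. Cyclic reduction has $W=4N-O(\log N)$ and $T=O(\log N)$.

Nothing is gained by allowing gates to be differentiable maps $\mathbb R^{2n}\to\mathbb R^n$, since differentiation at one point yields a scheme. If the $H_k$ are invertible, allowing every $r$ is the same as allowing every measurement record. For $n>1$, however, gates need not all cost the same, and $W$ counts vector additions rather than flops.

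\section{A staggered two-way algorithm}
\label{sec:alg}

Let $A$ be regular and let $N=2h\ge4$. On the left half, forward elimination uses the matrices
\[
\begin{gathered}
d_1=b_1,\qquad d_k=b_k-c_kd_{k-1}^{-1}a_{k-1},\\
L_k=-c_kd_{k-1}^{-1},\qquad U_k=-d_k^{-1}a_k,
\end{gathered}
\]
which are all invertible. With $s_1=r_1$, the inward and outward sweeps are
\begin{equation}\label{sweeps}
s_k=r_k+L_ks_{k-1},\qquad e_k=d_k^{-1}s_k+U_ke_{k+1}.
\end{equation}
The right half is treated in the same way with the indices reversed.

A sweep with $\ell$ terms is a prefix computation, in which one gate joins the results for two adjacent intervals. Snir \cite{Snir} constructed prefix circuits of depth $t$ and size $2\ell-2-t$ for every integer $t$ with
\begin{equation}\label{range}
2\log_2\ell-2<t<\ell .
\end{equation}
The choice $t=\ell-1$ is the ordinary sweep.

We can also shorten the sweeps. Let $2\le k\le h-1$. Substitution in \eqref{sweeps} gives
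\begin{align}
\tilde r_{k+1}&=r_{k+1}+L_{k+1}r_k,\label{s1}\\
s_{k+1}&=\tilde r_{k+1}+L_{k+1}L_ks_{k-1},\label{s2}\\
y_k&=(d_{k-1}^{-1}+U_{k-1}d_k^{-1}L_k)s_{k-1}\nonumber\\
&\qquad+U_{k-1}d_k^{-1}r_k,\label{s3}\\
e_{k-1}&=y_k+U_{k-1}U_ke_{k+1},\label{s4}\\
e_k&=U_{k-1}^{-1}(e_{k-1}-d_{k-1}^{-1}s_{k-1}),\label{s5}
\end{align}
where \eqref{s1} and \eqref{s3} are definitions. Each line is one gate, and $s_k$ is never formed. Thus five gates replace four, and both sweeps skip the index $k$. The saving over cyclic reduction comes from \eqref{s5}, which recovers $e_k$ with a single gate by running one substitution step backward.

\begin{algorithm}[Staggered two-way elimination]\label{algo}
Choose an integer $q$ with $0\le 2q\le h-1$, put $\ell=h-q$, and choose $t$ as in \eqref{range}. The indices $2,4,\dots,2q$ and their mirror images are skipped. Steps 1, 3 and 4 are applied to both halves.
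\end{algorithm}
\begin{enumerate}
\item Form \eqref{s1} for each skipped $k$. Run the inward sweep over the $\ell$ remaining indices, using \eqref{s2} and a prefix circuit of depth $t$.
\item Obtain $e_h$ and $e_{h+1}$ from the two equations left in the middle, with one gate each. At the same time, form \eqref{s3} for all skipped indices.
\item Run the outward sweep, using \eqref{s4} and a prefix circuit of depth $t$.
\item Recover the skipped estimates by \eqref{s5}.
\end{enumerate}

\begin{theorem}\label{upper}
For regular $A$ and even $N\ge4$, Algorithm~\ref{algo} is a scheme with $W=4N-6-2q-4t$. Its depth is at most $2t+3$, and at most $2t+1$ if $q=0$. In particular:
\begin{enumerate}
\item[(a)] if $q=0$, then $W+2T\le4N-4$;
\item[(b)] if $t=\ell-1$, then $W=2N-2+2q$ and $T\le N+1-2q$;
\item[(c)] if $q$ is maximal, then $W+2T\le 7N/2+2$.
\end{enumerate}
In (a) and (c) one can take $T=O(\log N)$.
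\end{theorem}

\begin{proof}
Correctness follows from \eqref{sweeps}--\eqref{s5}. There are four prefix circuits, two middle gates, and three further gates for each of the $2q$ skipped indices. Hence $W=4(2\ell-2-t)+2+6q$. The four steps have depths at most $t+1$, $1$, $t$ and $1$, and the first and last levels are absent when $q=0$. For (c), use $2q\ge h-2$.
\end{proof}

\section{A lower bound for all schemes}
\label{sec:general}

\begin{theorem}\label{general}
For every block size and every regular $A$, each scheme satisfies
\[
W\ge2N-2\qquad\text{and}\qquad W+T\ge3N-8 .
\]
\end{theorem}

So RTS, M and two-way elimination have minimum work, and every scheme of minimum work has depth at least $N-6$. For even $N$ and $N/2+3\le T\le N$, Theorem~\ref{upper}(b) with $q=\lceil(N+1-T)/2\rceil$ gives depth at most $T$ and work at most $3N-T$. In this range the bound is within eight gates of the optimum.

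The idea of the proof is that about $2N$ gates are needed to keep the inputs distinguishable. Output gates can contribute to this task only along two directed paths, so the other output gates are additional work.

We need slightly more general graphs. A \emph{network} is defined like a scheme, except that a non-input node may combine any positive number of incoming values. Its work is the sum of $(\text{indegree}-1)$ over the non-input nodes.

Let $S$ be a set of nodes that every input can reach, and discard the nodes that cannot reach $S$. From an input, follow the unique outgoing edges until arriving at a node that lies in $S$ or has at least two outgoing edges. This path, possibly trivial, is the \emph{stem} of the input, and its last node is the \emph{fork}. Every path from the input to $S$ contains the whole stem.

\begin{lemma}\label{forks}
A network with $I$ inputs and $F$ distinct forks has work at least $I+F-2|S|$. If every input reaches two nodes of $S$, its work is at least $I+F-|S|$.
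\end{lemma}

\begin{proof}
Let $W_0$ be the work of the retained nodes, and give each node of $S$ one extra outgoing edge. Counting edges at their two ends gives
\[
\sum_v(\operatorname{outdegree}(v)-1)=W_0-I+|S| .
\]
Every term is nonnegative. A fork contributes at least one, unless it is a node of $S$ with no original outgoing edge. There are at most $|S|$ such forks, and none if each input reaches two nodes of $S$.
\end{proof}

The next lemma is the main step. For use in Section~\ref{sec:factor}, it allows several inputs per block row.

\begin{lemma}\label{prune}
Let $A$ be regular. Consider a network in which each input is assigned to a block row, and let $r_j$ be the sum of the inputs of row $j$, each multiplied by an invertible matrix. Assume that every row has an input. Suppose each $e_k$ is a linear function of the value at a node $o_k$ of indegree at least two, called an output. Let $o_m$ be an output of least level, and let $K$ be the largest number of outputs on a directed path.

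Then one can delete edges, lowering the work by at least $N-2K-2$, and choose $S\ni o_m$ with $|S|\le4$, so that:
\begin{enumerate}
\item[(i)] all paths ending at $o_m$ survive;
\item[(ii)] every input reaches two nodes of $S$;
\item[(iii)] inputs of different rows have different forks.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e$ ranges over all of $\mathbb R^{nN}$, the outputs are distinct, and the value at $o_k$ is zero exactly when $e_k=0$. Order the nodes by level, with $o_m$ first among the outputs. Let $o_{m'}$ be the second output, and put
\[
S=\{o_1,o_N,o_m,o_{m'}\}.
\]

Call a path \emph{left} if every output on it has index less than $m$. If $m>1$, put $i_0=1$. Given $i_s$, let $i_{s+1}$ be the least index of another output with a left path to $o_{i_s}$, and stop when there is none. Left paths concatenate, so minimality gives $i_0<i_1<\cdots$. All the $o_{i_s}$ lie on one left path $P$, which starts at an output and ends at $o_1$. If $m<N$, construct a right path $P'$ ending at $o_N$ symmetrically.

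Call an output \emph{protected} if it is $o_m$ or $o_{m'}$, or lies on $P$ or $P'$. At most $2K+2$ outputs are protected. At every other output, delete all incoming edges but one. This lowers the work as claimed, and a path survives whenever all its outputs are protected.

In particular, all paths to $o_m$ and $o_{m'}$ survive. Every input reaches both nodes by Lemma~\ref{zeros}(a). This proves (i) and (ii).

For (iii), suppose that inputs $\xi,\xi'$ of rows $j<j'$ have the same fork $z$ after the deletions. In the \emph{original} network, set all other inputs to zero. The value at $z$ is then a linear map from $\mathbb R^{2n}$ to $\mathbb R^n$, so we may choose $(\xi,\xi')\ne0$ to make it zero.

Call a path \emph{live} if it starts at $\xi$ or $\xi'$ and all its nodes have nonzero values. Every node with a nonzero value is the end of a live path. Live paths avoid $z$, whereas every surviving path from $\xi$ or $\xi'$ to $S$ contains $z$. Therefore $e_m=e_{m'}=0$.

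By Lemma~\ref{zeros}(b) and symmetry, we may assume that $e_k\ne0$ exactly for $k<j'$. In particular $1<j'\le m$. Let $s$ be largest with $i_s<j'$, and take a live path to $o_{i_s}$. All outputs on it have index below $j'$, so it is a left path. It contains no output other than $o_{i_s}$, since otherwise $i_{s+1}$ would exist and be below $j'$. Hence it survives.

Continue this path along $P$ to $o_1$. The node $z$ lies on a path to $o_m$, while every node of $P$ comes after $o_m$ in our order. We have found a surviving path from $\xi$ or $\xi'$ to $S$ that avoids $z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
First take $S=\{o_1,o_N\}$ in the given scheme. Every input reaches both nodes. If two inputs shared a fork, some nonzero choice of them would give $e_1=e_N=0$, contrary to Lemma~\ref{zeros}(b). Lemma~\ref{forks} now gives $W\ge2N-2$.

Next apply Lemma~\ref{forks} to the network produced by Lemma~\ref{prune}. This gives
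\begin{equation}\label{half}
W\ge(N-2K-2)+(2N-4)=3N-2K-6 .
\end{equation}

Return to the original scheme, and attach a new terminal node to each output by an edge with identity coefficient. Let $\phi_j$ be the fork of input $j$ with respect to the terminals. Input $j$ reaches every terminal, so $\phi_j$ has at least two outgoing edges and has a path, possibly trivial, to every output.

Reverse all edges and transpose their coefficients. The result is a network for the regular matrix $A^\top$, with the terminals as inputs. Its work is again $W$, since in either direction the work equals the number of edges minus the number of nodes plus $N$. The $j$th block of its solution is obtained from the value at $\phi_j$ along the reversed stem. We may therefore apply the two lemmas with outputs $\phi_j$, and obtain
\begin{equation}\label{otherhalf}
W\ge3N-2K'-6,
\end{equation}
where $K'$ is the largest number of nodes $\phi_j$ on a path.

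In the scheme, a path through $K'$ forks can be continued from its last fork to a path through $K$ outputs. The combined path has at least $K+K'-1$ nodes, so $K+K'\le T+2$. Averaging \eqref{half} and \eqref{otherhalf} completes the proof.
\end{proof}

\section{A sharp lower bound for stable schemes}
\label{sec:stable}

For a scheme, let $\Pi_{kj}$ be the sum, over paths from input $j$ to $o_k$, of the product of the spectral norms of the edge coefficients. Define the \emph{growth factor}
\[
\rho=\max_{k,j}\ \Pi_{kj}/\|\Sigma_{kj}\|\ \ge\ 1 .
\]
In the standard rounding model, each coefficient is perturbed by a relative amount at most $\varepsilon$. Expanding over paths shows that the computed solution satisfies
\[
\|\hat e_k-e_k\|\le\big((1+\varepsilon)^T-1\big)\,\rho\sum_j\|\Sigma_{kj}\|\,\|r_j\| .
\]

For $n=1$, large growth also implies large worst-case errors in this model. Indeed, distinct paths contribute linearly independent polynomials in the perturbations. By equivalence of norms, some unit vector $r$ and some admissible perturbation then give a relative error of at least $c\rho-1$ in one component. Here $c>0$ depends only on the graph and on $\varepsilon$.

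We test stability on a single family of models:
\[
G_k=\theta I,\quad Q_k=R_k=H_k=I,\quad x_0=0,\qquad 0<\theta\le1 .
\]
Its matrix $A_\theta$ has off-diagonal blocks $-\theta I$ and diagonal blocks $(2+\theta^2)I$, except that $b_N=2I$. The condition number is at most $5$. For fixed $N$, the cofactor formula gives
\begin{equation}\label{decay}
\|\Sigma_{kj}\|=\tfrac12(\theta/2)^{|k-j|}(1+o(1))\qquad(\theta\to0).
\end{equation}
A family of schemes for the matrices $A_\theta$ is \emph{stable} if $\rho$ stays bounded as $\theta\to0$. The bound may depend arbitrarily on $N$ and $n$.

RTS, M, cyclic reduction, and Algorithm~\ref{algo} with $q=0$ are stable. Their coefficients for $A_\theta$ are nonnegative multiples of $I$, so $\rho=1$.

\begin{theorem}\label{stable}
Fix $N$ and $n$. There are $\gamma,\theta_0>0$ such that, for $\theta<\theta_0$, every scheme for $A_\theta$ with $W+2T<4N-4$ has $\rho\ge\theta^{-\gamma}$. Hence a stable family with work at most $W$ and depth at most $T$ satisfies
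\[
W+2T\ge4N-4 .
\]
\end{theorem}

By Theorem~\ref{upper}(a), equality is attained for all even $N$ and odd $T$ with $4\log_2N\le T\le N-1$. Two-way elimination is one end of this line, and cyclic reduction is within $O(\log N)$ of the other.

In view of \eqref{decay}, taking logarithms turns a stable scheme into a graph that reproduces distances on a line. We treat that problem first.

\begin{lemma}\label{line}
Give real lengths to the edges of the graph of a scheme. If the shortest path from input $j$ to $o_k$ has length $|j-k|$ for all $j,k$, then $W+2T\ge4N-4$.
\end{lemma}

\begin{proof}
Let $D(j,v)$ be the distance from input $j$ to node $v$, infinite if there is no path. Put
\[
\alpha(v)=\min_j\{D(j,v)+j\},\quad
\beta(v)=\min_j\{D(j,v)-j\}.
\]
At input $k$ and at $o_k$, we have $\alpha=k$ and $\beta=-k$.

An edge from $u$ to $v$ of length $\lambda$ satisfies $\alpha(v)\le\alpha(u)+\lambda$. Let $E_+$ be the set of edges with equality, and define $E_-$ likewise using $\beta$. Then input $j$ has an $E_+$ path to $o_k$ exactly when $j\le k$, and an $E_-$ path exactly when $j\ge k$. We claim that
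\begin{align}
|E_+|&\ge W+2N-2-T,\label{plus}\\
|E_-\setminus E_+|&\ge2N-2-T.\label{minus}
\end{align}
There are $2W$ edges, so adding these proves the lemma. In both parts we insert edges one at a time into an undirected multigraph. An edge is \emph{redundant} if its ends are already connected when it is inserted.

Inequality \eqref{plus} is a form of Snir's inequality. Let $X(v)$ be the set of inputs with an $E_+$ path to $v$; it is never empty. For $2\le k\le N$, choose a node $v_k$ of least level with $X(v_k)=\{1,\dots,k\}$. It is a gate, and by minimality both its incoming edges lie in $E_+$.

Insert $E_+$ gate by gate in order of level, taking the $v_k$ within a level in decreasing order of $k$. If $v_k$ is not the first of these nodes in its level, then inputs $1,\dots,k$ are already connected to each other. The predecessors of $v_k$ are connected to these inputs, so its second edge is redundant. This gives at least $N-1-T$ redundant edges. The final graph is connected and has $N+W$ nodes, so there are $N+W-1$ nonredundant edges. This proves \eqref{plus}.

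For \eqref{minus}, give each node the \emph{position} $(\alpha-\beta)/2$. Input $k$ and $o_k$ both have position $k$. Along an edge of $E_-$, the position is constant if the edge is in $E_+$, and strictly decreases otherwise. Identify nodes of equal position, and use $E_-\setminus E_+$ as the edge set.

For each pair $j>k$, fix an $E_-$ path from input $j$ to $o_k$. Exactly one of its edges arrives at position $k$ from a larger position. For each $k<N$, let $f_k$ be such an arriving edge of largest level, over all $j>k$. Here the level of an edge is that of its head in the original graph. The $f_k$ are distinct.

Insert the edges by level. Within a level, insert the $f_k$ last, in increasing order of $k$. Once $f_l$ has been inserted, the chosen paths connect every integer position in $(l,N]$ to $l$.

Suppose $f_k$ follows some $f_l$ in the same level, so that $l<k$. Its head has position $k$, and its tail is connected to some integer $j>k$ by edges of lower level. Thus $f_k$ is redundant. There are again at least $N-1-T$ redundant edges. At least $N-1$ nonredundant edges are needed to connect the positions $1,\dots,N$. This proves \eqref{minus}.
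\end{proof}

\begin{proof}[Proof of Theorem~\ref{stable}]
Otherwise there is a sequence $\theta\to0$ with schemes satisfying $W+2T<4N-4$ and $\log\rho=o(|\log\theta|)$. Only finitely many graphs are possible, so we may assume that the graph is fixed.

Give an edge with coefficient $C\ne0$ the length $\log\|C\|/\log\theta$. Give edges with zero coefficient a finite length so large that every path using one has length greater than $N$. The largest path product in $\Pi_{kj}$ is within a fixed factor of $\Pi_{kj}$, and
\[
\|\Sigma_{kj}\|\le\Pi_{kj}\le\rho\|\Sigma_{kj}\| .
\]
By \eqref{decay}, the distance from input $j$ to $o_k$ tends to $|j-k|$. Passing to a subsequence, we may fix a shortest path for each pair.

Consider the following linear constraints on the edge lengths and a number $\delta$. Every path from $j$ to $o_k$ has length at least $|j-k|-\delta$, and the fixed path has length at most $|j-k|+\delta$. They define a polyhedron, whose projection onto the $\delta$ axis is a polyhedron and so is closed. The projection contains arbitrarily small positive numbers, and hence contains $0$. This contradicts Lemma~\ref{line}.
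\end{proof}

\begin{corollary}
Suppose each of $p$ processors evaluates at most one gate per time step, with free communication. Measure speedup against the optimal sequential time $2N-2$.
\begin{enumerate}
\item[(a)] Stable schemes have speedup at most $(p+2)/2$. For fixed even $p$, this is attained in the limit $N\to\infty$.
\item[(b)] For regular $A$ and fixed $p$, every scheme has speedup at most $2(p+1)/3+o(1)$ as $N\to\infty$.
\end{enumerate}
In particular, speedup tending to $p$ is possible only for $p\le2$.
\end{corollary}

\begin{proof}
A schedule of length $\tau$ has $T\le\tau$ and $W\le p\tau$. Theorems~\ref{stable} and~\ref{general} give $(p+2)\tau\ge4N-4$ and $(p+1)\tau\ge3N-8$, respectively.

For fixed $w$, a prefix computation of length $h$ runs on $w$ processors in time $2h/(w+1)+O(1)$ \cite{Snir}. Use these circuits for the sweeps of two-way elimination, with $p/2$ processors on each half. Then $\tau=4N/(p+2)+O(1)$ and $\rho=1$.
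\end{proof}

\section{Charging for the factorization}
\label{sec:factor}

We now let the matrix entries be inputs, so that nothing is precomputed. When all indegrees are at most two, the stems form a forest with $I$ leaves and $F$ roots. Exactly $I-F$ nodes then have two incoming stem edges, and we call them \emph{junctions}. Each junction lies on the stems of at least two inputs. In the next two proofs, nonlinearity forces all junctions onto one path.

\subsection{General scalar systems}

\begin{theorem}\label{flops}
Let $n=1$. Consider a straight-line program with operations $+,-,\times,\div$ and real constants that computes the solution of \eqref{system} as a rational function of the $4N-2$ independent entries $a_k,b_k,c_k,r_k$. If it has $W$ operations and depth $T$, then
\[
W+2T\ge9N-12 .
\]
\end{theorem}

The Thomas algorithm takes $8N-7$ operations. Every program that matches this count therefore has depth at least $(N-5)/2$.

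\begin{proof}
Absorb constants into the operations, so that each has one or two incoming edges. Let $o_k$ be the node reached by going back from the $k$th result through operations with only one incoming edge.

If $\xi$ is an input in row $j$, differentiation of $Ae=r$ gives
\begin{equation}\label{derivative}
\partial e_k/\partial\xi=\Sigma_{kj}\,\mu_\xi ,
\end{equation}
where $\mu_\xi=1,-e_{j-1},-e_j,-e_{j+1}$ for $\xi=r_j,c_j,b_j,a_j$, respectively. Linearize the program at a point where it is defined, $A$ is regular, and $e_1,\dots,e_N$ are nonzero. The resulting network satisfies the hypotheses of Lemma~\ref{prune}. Perform the deletions, and let $t$ be the original level of $o_m$. Then $K\le T-t+1$.

Let $z$ be a junction on the stems of two inputs $\xi,\eta$. By (iii), they belong to the same row. By (i), every path in the original program from either input to $o_m$ contains $z$. The chain rule gives the identity of rational functions
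\[
\frac{\partial z/\partial\xi}{\partial z/\partial\eta}
=\frac{\partial e_m/\partial\xi}{\partial e_m/\partial\eta}
=\frac{\mu_\xi}{\mu_\eta}.
\]
Up to sign and inversion, the right side is $e_i$ or $e_i/e_l$ with $i\ne l$. Its derivative with respect to an input $\omega$ of row $j$ is, correspondingly,
\[
\mu_\omega\Sigma_{ij}\qquad\text{or}\qquad
\mu_\omega(\Sigma_{ij}e_l-\Sigma_{lj}e_i)/e_l^2 .
\]
Neither is identically zero, since $\Sigma_{ij}\ne0$ and $e$ is arbitrary for fixed $A$. So $z$ depends on every input, and every input has a path to $z$ in the original program.

Let $z'$ be another junction, on the stem of an input $\xi'$. There is a path from $\xi'$ through $z$ to $o_m$, and it must contain $z'$. Any two junctions are therefore joined by a directed path. Hence all junctions lie on one path to $o_m$, and there are at most $t$ of them.

With $I=4N-2$ and $F\ge I-t$, Lemmas~\ref{forks} and~\ref{prune} give
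\[
W\ge(N-2K-2)+(2I-t-4)\ge9N-12-2T .\qedhere
\]
\end{proof}

\subsection{The covariance recursion}

Fix invertible matrices $G_k$, and list $Q_1,J_1,\dots,Q_N,J_N$ as $X_1,\dots,X_{2N}$, where $J_k=H_k^\top R_k^{-1}H_k$. The Kalman filter computes predicted covariances and filtered information matrices alternately by
\begin{equation}\label{riccati}
Y_1=X_1,\qquad Y_i=X_i+B_iY_{i-1}^{-1}B_i^\top ,
\end{equation}
with $B_{2k}=I$ and $B_{2k-1}=G_k$. This takes $2N-1$ operations on pairs of symmetric matrices. Depth $o(N)$ asymptotically at least doubles the count, whatever operations are used.

\begin{theorem}
Consider a straight-line program whose values are symmetric $n\times n$ matrices and whose operations are differentiable functions of at most two earlier values. If it computes $Y_{2N}$ on an open set of positive definite inputs $X_1,\dots,X_{2N}$, with $W$ operations and depth $T$, then $W+T\ge4N-2$.
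\end{theorem}

\begin{proof}
For $i<l$, the derivative $\partial Y_l/\partial X_i$ is the invertible map $E\mapsto\pm\Phi E\Phi^\top$, where $\Phi=B_lY_{l-1}^{-1}\cdots B_{i+1}Y_i^{-1}$. Its determinant is a nonzero constant times $\Delta^{-n-1}$, with $\Delta=\prod_{k=i}^{l-1}\det Y_k$.

For positive semidefinite $V$, write $\tilde X=X_{k+1}+V$. Then
\[
\begin{split}
\det Y_k\,&\det(Y_{k+1}+V)\\
&=\det\tilde X\,\det(Y_k+B_{k+1}^\top\tilde X^{-1}B_{k+1}).
\end{split}
\]
Repeated use of this identity gives $\Delta=c\det(Y_i+V')$, where $c>0$ and $V'\succeq0$ involve only $X_{i+1},\dots,X_{l-1}$. Since $\partial Y_i/\partial X_j$ is invertible for $j<i$, the function $\Delta$ has nonzero derivative in each such $X_j$.

Let $S$ consist of the output, and let $z$ be a junction on the stems of $X_i$ and $X_l$, with $i<l$. The invertible derivatives of the output with respect to these inputs factor through $z$. Consequently
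\[
\frac{\partial Y_l}{\partial X_i}
=\Big(\frac{\partial Y_{2N}}{\partial X_l}\Big)^{-1}\frac{\partial Y_{2N}}{\partial X_i}
=\Big(\frac{\partial z}{\partial X_l}\Big)^{-1}\frac{\partial z}{\partial X_i}.
\]
Thus every $X_j$ with $j\le i$ has a path to $z$.

Given two junctions $z,z'$ with first indices $i\ge i'$, a path from $X_{i'}$ through $z$ to the output must contain $z'$. So all junctions lie on one path, and $F\ge2N-T$. Lemma~\ref{forks} gives $W\ge4N-T-2$.
\end{proof}

\section{Numerical Example}
\label{sec:example}

The table evaluates the formulas for $N=1000$. The last two columns are the lower bounds on $W$ for all schemes and for stable schemes, at the listed depth bound.

\begin{center}
\begin{tabular}{lrrrr}
\hline
Scheme&$T\le$&$W$&All&Stable\\
\hline
RTS or M&1998&1998&1998&1998\\
Two-way&999&1998&1998&1998\\
$q=249$, $t=250$&503&2496&2489&2990\\
$q=0$, $t=16$&33&3930&2959&3930\\
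$q=249$, $t=14$&31&3440&2961&3934\\
\hline
\end{tabular}
\end{center}

The two staggered schemes fall below the stable bound, so they must be unstable. The cause is \eqref{s5}. For $n=1$ and $r=(1,0,\dots,0)^\top$, it computes
\[
e_2=\big((2+\theta^2)e_1-1\big)/\theta\approx\theta/4 .
\]
At $\theta=10^{-9}$ the true value is about $2.5\times10^{-10}$. In double precision the difference in parentheses is a multiple of $2^{-53}$, so the computed value is zero or exceeds $10^{-7}$ in magnitude.

The instability is confined to weak coupling. For $A_\theta$, only the gates \eqref{s5} have negative coefficients, and they feed no other gate. By \eqref{sweeps} and $d_{k-1}\le3$, a skipped index has $\Pi_{kj}\le(6/\theta)\Sigma_{k-1,j}$. Row $k$ of $A_\theta\Sigma=I$ gives $\Sigma_{kj}\ge(\theta/3)\Sigma_{k-1,j}$. The right half is symmetric, so $\rho\le18/\theta^2$ for every $N$.

\section{Conclusions}

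For regular block tridiagonal systems, with work counted in two-term vector combinations, the two-way smoother of \cite{ABBP} uses essentially all the parallelism that is available for free. Up to an additive constant, each further level of depth removed costs at least one gate, and two if stability under weak coupling is required. The stable trade-off is sharp down to logarithmic depth, and the general one down to depth about $N/2$.

Two gaps remain. Without stability, the least work at depth $O(\log N)$ lies between about $3N$ and $7N/2$, and we have not determined it. When every arithmetic operation is counted, we have shown that shallow solvers cost more than the Thomas algorithm, but $9N$ is far from the $17N$ of cyclic reduction. That separation is proved only for general scalar systems, and we have not established a flop-count analogue for symmetric systems or for larger blocks.

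\end{document}
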